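# A Near-Optimal Zeroth-Order Algorithm for Smooth Saddle-Point Problems on Simplices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a convex-concave saddle-point problem on two simplices of total dimension $n$, with Euclidean smoothness constant $L$. Sadiev, Beznosikov, Dvurechensky and Gasnikov solve it to accuracy $\varepsilon$ with $\tilde O(nL/\varepsilon)$ function values, and recent first-order results reduce this to $\tilde O(n\sqrt{L/\varepsilon})$. We give a randomized method that needs $\tilde O(n+L/\varepsilon)$ function values, all at feasible points. A lower bound shows that this is optimal up to logarithmic factors for $\varepsilon\ge L/n^2$. For unconstrained strongly-convex-strongly-concave problems in the $\ell_p$ setup, the method improves $\min\{n^{2/q}\kappa^2,n\kappa\}\log(1/\varepsilon)$ to $\tilde O(n^{2/q}\kappa\log(1/\varepsilon))$, where $\kappa$ is the condition number and $1/p+1/q=1$.

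## 1 Introduction

In black-box games and adversarial learning, one often has to find a saddle point from values of the objective alone. Estimating whole gradients by finite differences preserves the rate of a first-order method, but multiplies its cost by $n$. Estimating derivatives along random directions loses only a logarithmic factor on the simplex, but the variance slows the rate to $\varepsilon^{-2}$ [2].

Sadiev et al. [16] study both approaches for smooth problems. Their $\varepsilon^{-1}$ rate for the duality gap (Theorem 2 and Corollary 2 there) uses whole gradients. They leave open whether an extragradient method can keep the dimension savings of random directions. We show that it can, on simplices with a deterministic oracle.

### 1.1 Our contribution and related works

Our main result, Theorem 1, replaces the product $n\cdot L/\varepsilon$ by the sum $n+L/\varepsilon$. It uses the convexity and smoothness assumptions of [16], and needs neither bilinearity nor a bound on the gradient. Theorem 2 shows that both terms are necessary.

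| Method | Extra assumption | Function values |
|---|---|---|
| zoSPA [2] | $\lVert\nabla f\rVert_2\le M$ | $\tilde O(M^2/\varepsilon^2)$ |
| zoESVIA [16] | none | $\tilde O(nL/\varepsilon)$ |
| Steiner-point method [14]* | none | $\tilde O(n\sqrt{L/\varepsilon})$ |
| Cutting planes [15]* | none | $\tilde O(n^2)$ |
| **Algorithm 1** | none | $\tilde O(n+L/\varepsilon)$ |
| **Lower bound** | none | $\Omega(n/\log n+\min\{L/\varepsilon,n^2\})$ |

**Table 1.** Complexity on two simplices with a deterministic oracle. A star marks a first-order method, charged $O(n)$ values per gradient.

For example, when $\varepsilon=L/n$ and $M\asymp L$, the best earlier bound in the table is $\tilde O(n^{3/2})$. Ours is $\tilde O(n)$, the price of polylogarithmically many gradients.

The closest upper bound is that of Loginov et al. [14], whose $\tilde O(\sqrt{L/\varepsilon})$ gradient count is optimal for deterministic first-order methods. Fast methods for matrix games [11] also pay for whole gradients. The closest lower bound is that of Dorn et al. [8, Theorem 5.1] for bilinear games on Euclidean balls. Transferred to simplices, it gives $\Omega(\min\{\sqrt{nL/\varepsilon},n^2\})$ for $\varepsilon\le cL/n$.

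The algorithm builds on several known ideas:

- excess-payoff dynamics and their Lyapunov functions [5, 10];
- the extragradient step [12];
- estimation of gradient differences [7];
- dyadic partial sums [9];
- lazy updates of coordinates located by sketches [3, 6].

The new ingredient is an extrapolation on all dyadic time scales. It makes monotonicity bound the total squared variation of the payoffs over all scales, and this variation is what the sketches cost. The lower bound uses the adaptive-sensing argument of [1] and, like [4, 8], conditions a random matrix on the answers received.

We do not improve the stochastic terms of [16] or treat arbitrary feasible sets. Our logarithmic factors are large, and the admissible bounded noise, although inverse polynomial, is smaller than in [16].

## 2 Problem setup and assumptions

Let $\mathcal X\subset\mathbb R^{n_x}$ and $\mathcal Y\subset\mathbb R^{n_y}$ be probability simplices. The problem is
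$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y).\tag{1}$$
Write $n=n_x+n_y$, $\mathcal Z=\mathcal X\times\mathcal Y$, $z=(x,y)$ and $F=(\nabla_xf,-\nabla_yf)$. A norm without a subscript is Euclidean.

**Assumption 1.** $f$ is differentiable and convex-concave on $\mathcal Z$. Hence $F$ is monotone.

**Assumption 2.** $\|F(z)-F(z')\|\le L\|z-z'\|$ for $z,z'\in\mathcal Z$.

The oracle returns $f(z)$ with an arbitrary error of absolute value at most $\Delta$. We bound a criterion that dominates the duality gap used in [16]:
$$\operatorname{Gap}(z)=\max_{u\in\mathcal Z}\langle F(z),z-u\rangle\ \ge\ \varepsilon_{sad}(z)=\max_{y'}f(x,y')-\min_{x'}f(x',y).$$

## 3 Notation and Definitions

The letter $B$ ranges over the two blocks of coordinates. We write $u_B$ and $\langle\cdot,\cdot\rangle_B$ for restrictions to a block, and $|v|_B=\sum_{i\in B}v_i$.

**Definition 1.** The *excess payoff* of coordinate $i\in B$ is $g_i(z)=\langle F(z),z\rangle_B-F_i(z)$.

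For $z,z'\in\mathcal Z$ and $i\in B$, direct substitution gives
$$\langle g(z),z\rangle_B=0,\qquad \operatorname{Gap}(z)=\sum_B\max_{i\in B}g_i(z),\tag{2}$$
$$g_i(z')-g_i(z)=-(F_i(z')-F_i(z))+\langle F(z')-F(z),z'\rangle_B-\langle g(z),z'\rangle_B.\tag{3}$$

**Definition 2.** The *potential* is $\varphi(u)=e^u$ for $u\ge0$ and $\varphi(u)=1-\log(1-u)$ for $u\le0$. It is convex and twice continuously differentiable.

Fix a horizon $T=2^J\ge2$ and a failure probability $\alpha\in(0,1/2]$. Let $\Lambda=\lceil C_0\log(nT/\alpha)\rceil$, where $C_0$ is a sufficiently large absolute constant. Set
$$\begin{gathered}\beta_t=\frac{t+\Lambda^6}{\Lambda^6L},\qquad \gamma_t=\frac1{n(t+\Lambda^6)},\qquad \omega=\frac1{\Lambda^3}\sqrt{\frac n{n+T}},\qquad \nu=\frac{\omega}{\Lambda^3},\\ \tau=\Lambda^{-9}(n+T)^{-3},\qquad \eta=6T\tau,\qquad S=n\Lambda^3.\end{gathered}\tag{4}$$
We assume $\Delta\le L\tau^2$.

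**Definition 3.** A *dyadic interval* is a set of integers $[k2^j,(k+1)2^j)\subseteq[0,T)$. For $t<T$, let $\mathcal B(t)$ be the partition of $[0,t)$ into dyadic intervals given by the binary expansion of $t$. Put $c_I=4(J-j)$ when $|I|=2^j$, and $c_*=4(J+1)$.

Thus $I\in\mathcal B(t)$ exactly when $I$ is the left half of a dyadic interval whose right half, denoted $I'$, contains $t$.

The algorithm accesses $f$ through the next two lemmas. All proofs are in the appendix.

**Lemma 1 (measurement).** *For $z\in\mathcal Z$, $t\le T$ and $u\in\mathbb R^n$, five oracle calls in $\mathcal Z$ determine $\langle u,\beta_tg(z)\rangle$ with error at most $\eta\|u\|_1$.*

Let $h=D(r-r')$, where $r,r'$ are vectors of the form $\beta_tg(z)$ and $D$ is a known diagonal matrix. The procedure $\mathrm{Sketch}(h)$ has two stages.

1. Measure $\langle\zeta,h\rangle$ for $\Lambda^2$ independent standard Gaussian vectors $\zeta$. Let $\hat\rho^2$ be the mean square of the results.
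2. Draw $m=\lceil\Lambda^2(1+\hat\rho^2/\nu^2)\rceil$ fresh standard Gaussian vectors $\zeta_j$. Measure $b_j\approx\langle\zeta_j,h\rangle$ and return $\hat h=\frac1m\sum_jb_j\zeta_j$.

**Lemma 2 (sketch).** *Suppose $\|D\|_F^2\le2S$. Let $\mathcal N_0,\dots,\mathcal N_n\subset\mathbb R^n$ be fixed before the call, with $|\mathcal N_k|\le e^{(k+1)\Lambda}$. With probability $1-O(e^{-\Lambda})$, the call uses $O(\Lambda^2(1+\|h\|^2/\nu^2))$ function values and*
$$|\langle\hat h-h,u\rangle|\le\tfrac\nu2\sqrt{k+1}\,\|u\|\qquad\text{for all }k\text{ and }u\in\mathcal N_k.\tag{5}$$

The sets $\mathcal N_k$ appear only in the analysis and may depend on $f$.

## 4 Zeroth-Order Method

The method tracks $r_t=\beta_tg(z_t)$ without computing it in full. For each coordinate it stores a reference value $\bar r_i$ and the time $\ell_i$ at which that value was measured. It also stores estimates $\hat h_I$ of scaled increments over dyadic intervals.

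To *refresh* $i$ at time $t$ means to measure $\bar r_i\approx r_{t,i}$, set $\ell_i=t$, and set the $i$-th entry of every stored $\hat h_I$ to zero. Let $\bar r_t$ be the reference vector after the refreshes at time $t$. Define, coordinatewise,
$$\bar v_t=\varphi'(\bar r_t),\qquad d_t=\sqrt{\varphi''(\bar r_t)},\qquad D_t=\operatorname{diag}(d_t).$$
For $v\ge0$, define $M_t(v)\in\mathcal Z$ by
$$M_t(v)_B=\frac{z_{t,B}+\gamma_tv_B}{1+\gamma_t|v|_B}.$$

**Algorithm 1.**

*Initialization.* Take any $z_{-1}\in\mathcal Z$ and measure every coordinate of $\beta_0g(z_{-1})$. In each block, let $z_0$ be the vertex with the largest measured value. Refresh all coordinates at time $0$.

*For $t=0,\dots,T-1$:*

1. Set $\tilde v_t=\bar v_t+D_t\sum_{I\in\mathcal B(t)}c_I\hat h_I$ and $\tilde z_t=M_t(\tilde v_t)$.
2. Compute $\hat\delta_t=\mathrm{Sketch}(\tilde\delta_t)$, where $\tilde\delta_t=D_t(\tilde r_t-r_t)$ and $\tilde r_t=\beta_{t+1}g(\tilde z_t)$.
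3. Set $v_t=\tilde v_t+c_*D_t\hat\delta_t$ and $z_{t+1}=M_t(v_t)$. If $t+1=T$, output $z_T$.
4. Let $I=[a,t+1)$ be the last interval of $\mathcal B(t+1)$. Store an estimate $\hat h_I$ of the vector
$$h_{I,i}=d_{t,i}\big(r_{t+1,i}-r_{\max\{a,\ell_i\},i}\big).$$
Use one call of Sketch for the coordinates with $\ell_i\le a$, and measure the others individually.
5. Refresh at time $t+1$ every $i$ with $|\hat h_{I,i}|>\omega$.

If a weight becomes negative, or the budget of Theorem 1 is exhausted, the algorithm stops at its current point.

**Theorem 1.** *Let Assumptions 1 and 2 hold and $\Delta\le L\tau^2$. Algorithm 1 makes $O(\Lambda^{16}(n+T))$ oracle calls, all in $\mathcal Z$. With probability at least $1-\alpha$, it completes all $T$ steps and*
$$\varepsilon_{sad}(z_T)\le\operatorname{Gap}(z_T)\le\frac{\Lambda^7L}{T}.$$

**Corollary 1.** *For $0<\varepsilon\le L$, a point with $\operatorname{Gap}\le\varepsilon$ can be found with probability $1-\alpha$ from*
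$$N=O\Big(\Big(n+\frac L\varepsilon\Big)\log^{23}\frac{nL}{\alpha\varepsilon}\Big)$$
*function values.*

**Remark.** The arithmetic cost is $\tilde O(n(n+T))$. The proof uses only Lemma 1, monotonicity and Assumption 2. It therefore also covers monotone variational inequalities with an oracle for $\langle F(z),u\rangle$.

**Corollary 2.** *Let Assumptions 1 and 2 hold on all of $\mathbb R^n$, with an exact oracle. Fix $p\in[1,2]$, $1/p+1/q=1$, a center $z^c$ and a radius $R$. Each of the following holds with probability $1-\alpha$.*

- *With $\tilde O(n+n^{2/q}LR^2/\varepsilon)$ values, one finds $z\in\mathbb R^n$ such that $\langle F(z),z-u\rangle\le\varepsilon$ whenever $\|u-z^c\|_p\le R$.*
- *Suppose also that $\langle F(z)-F(z'),z-z'\rangle\ge\mu\|z-z'\|_p^2$, that the saddle point satisfies $\|z^*-z^c\|_p\le R$, and that $\varepsilon\le R/2$. Put $\kappa=L/\mu$. With $\tilde O(n^{2/q}\kappa\log(R/\varepsilon))$ values, one finds $z$ such that $\|z-z^*\|_p\le\varepsilon$.*

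## 5 Lower Bound

**Theorem 2.** *There are absolute constants $c,n_0>0$ with the following property. Let $n_x=n_y$, $n\ge n_0$ and $L,\varepsilon>0$. Suppose that a randomized algorithm uses at most $N$ exact function values and, for every $f$ satisfying Assumptions 1 and 2, returns $z\in\mathcal Z$ with $\varepsilon_{sad}(z)\le\varepsilon$ with probability at least $2/3$. Then*
$$N\ge c\Big(\frac n{\log n}+\min\Big\{\frac L\varepsilon,n^2\Big\}\Big).$$

## 6 Conclusion

For two simplices of equal dimension and $L/n^2\le\varepsilon\le L$, the randomized zeroth-order complexity of (1) is $\tilde\Theta(n+L/\varepsilon)$. It remains open whether an additive bound holds on arbitrary convex sets, and whether $\tilde O(n+L/\varepsilon+\sigma^2/\varepsilon^2)$ is attainable under stochastic noise of variance $\sigma^2$.

## A General facts and technical lemmas

The notation $X\lesssim Y$ hides an absolute constant independent of $C_0$. A large $C_0$ makes both $1/\Lambda$ and $\log(nT\Lambda/\alpha)/\Lambda$ smaller than any given constant. In particular, $J\le\Lambda$.

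Put $\theta=1/(n\Lambda^6)$. From (4),
$$\begin{gathered}\theta S=\Lambda^{-3},\quad \gamma_s\le\theta,\quad \beta_{s+1}=(1+n\gamma_s)\beta_s,\quad 1\le L\beta_s\le2T,\\ L\beta_{s'}\gamma_s\le2\theta\ \text{ for }s'\le2s+1,\qquad n\sqrt S\,\eta\le\nu/\Lambda,\qquad T\omega^2\le n.\end{gathered}\tag{6}$$

**Lemma 3.** *Let $w(u)=\max\{1,1-u\}$ and $u_+=\max\{u,0\}$. At every $u$,*
$$\varphi=e^{u_+}-\log w,\quad \varphi'=w\varphi'',\quad w\varphi'=e^{u_+}\le1+\varphi',\quad \frac1w\le\sqrt{\varphi''}\le\varphi',\quad (1-u)\varphi'\le1.$$
*If $|u'-u|\le w(u)/4$, then $\varphi'(u')/\varphi'(u)$ and $\varphi''(u')/\varphi''(u)$ lie in $[1/2,2]$.*

**Proof.** The displayed relations follow by checking each half-line. The logarithmic derivatives of $\varphi'$ and $\varphi''$ are at most $2/w$ in absolute value, and $w\ge\frac34w(u)$ between $u$ and $u'$. So their logarithms change by at most $2/3<\log2$. ∎

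**Lemma 4 (see Lemma 1 of [13]).** *For $m\ge\Lambda$, $\ \mathbb P\big(|\chi_m^2/m-1|>4\sqrt{\Lambda/m}\big)\le2e^{-\Lambda}$.*

## B Proof of Lemma 1

Split $u$ into four parts by block and sign. By homogeneity, it suffices to treat a probability vector $u$ on one block. On the first block, $\langle u,g(z)\rangle=\langle\nabla_xf(z),x-u\rangle$. This differs from
$$\frac{f(x,y)-f(x+\tau(u-x),y)}\tau$$
by at most $L\tau\|u-x\|^2/2\le L\tau$. Oracle errors add at most $2\Delta/\tau\le2L\tau$. The second block is the same with the sign reversed. All query points are feasible, and $3L\tau\beta_t\le\eta$. ∎

## C Proof of Lemma 2

A measurement of $\langle\zeta,h\rangle$ has error at most $2\eta\|D\zeta\|_1\le\eta'\|\zeta\|$, where $\eta'=2\eta\sqrt{2S}$. By (6), $n\eta'\lesssim\nu/\Lambda$.

Write $h=\|h\|u_0$ with $\|u_0\|=1$. For a batch of size $m$, put $X=\frac1m\sum_j\langle\zeta_j,u_0\rangle^2$. By Lemma 4, with probability $1-O(e^{-\Lambda})$ both batches satisfy
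$$\frac1m\sum_j\|\zeta_j\|^2\le2n,\qquad |X-1|\le4\sqrt{\Lambda/m}\le\tfrac12.$$
In the first batch, $|\hat\rho-\sqrt X\|h\||\le\sqrt{2n}\,\eta'\le\nu$. Hence the second batch has size $m\asymp\Lambda^2(1+\|h\|^2/\nu^2)$.

In the second batch, measurement errors move $\hat h$ by at most $2n\eta'$. Without them, and conditionally on the numbers $\langle\zeta_j,u_0\rangle$, the output is
$$Xh+\|h\|\sqrt{X/m}\,\zeta^\perp,$$
where $\zeta^\perp$ is standard Gaussian on $u_0^\perp$. By a union bound, $|\langle\zeta^\perp,u\rangle|\le2\sqrt{(k+1)\Lambda}\|u\|$ for all $k$ and $u\in\mathcal N_k$, except with probability $\sum_k2e^{-(k+1)\Lambda}$. Therefore
$$|\langle\hat h-h,u\rangle|\lesssim\Big(\|h\|\sqrt{(k+1)\Lambda/m}+n\eta'\Big)\|u\|\lesssim\frac{\nu\sqrt{k+1}}{\sqrt\Lambda}\|u\|,$$
which gives (5). ∎

## D Proof of Theorem 1

Call a sketch *successful* if the conclusion of Lemma 2 holds for the following sets.

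- For every call, $\mathcal N_0$ contains the coordinate vectors.
- In line 2 at step $s$, it also contains $\tilde\delta_s$ and the block restrictions of $d_s$ and $D_s\tilde r_s$.
- In line 4, we also use the sets defined in Step 6. All test vectors are restricted to the sketched coordinates.

When $\|d_s\|^2\le2S$, the individually measured coordinates in line 4 have total Euclidean error at most $2\eta\|d_s\|\le\nu/2$. Thus, after a successful call, the error $\xi_I=\hat h_I-h_I$, taken before any entries are zeroed, satisfies
$$\|\xi_I\|_\infty\le\nu,\qquad |\langle\xi_I,u\rangle|\le\nu\sqrt{k+1}\|u\|\quad(u\in\mathcal N_k).\tag{7}$$

We prove by induction that, as long as the sketches are successful,
$$\sum_i\varphi'(r_{t,i})\le S.\tag{8}$$

For $t=0$, let $i^*$ be the vertex chosen in the block of $i$. Since $\mathcal Z$ has diameter at most $2$,
$$g_i(z_0)=F_{i^*}(z_0)-F_i(z_0)\le2\eta L+2\sqrt2L\le3L.$$
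So $r_{0,i}\le3$, and (8) holds.

Now fix $1\le t\le T$. Assume (8) at all earlier times, and assume that all sketches preceding the computation of $z_t$ are successful. Steps 1–3 are applied successively to $s=0,\dots,t-1$.

**Step 1. The reference values are accurate.** Every stored entry has absolute value at most $\omega$. Let $\ell\le s$ be the last refresh time of $i$. Then $d_{s,i}(r_{s,i}-r_{\ell,i})$ is the sum of $h_{I,i}$ over those $I=[a,b)\in\mathcal B(s)$ with $b>\ell$. Each term is at most $\omega+\nu$ in absolute value. By Lemma 3,
$$|r_{s,i}-\bar r_{s,i}|\le2J\omega/d_{s,i}+\eta\le3\Lambda^{-2}w(\bar r_{s,i}).$$

Call a vector $r$ *close* if $|r_i-\bar r_{s,i}|\le w(\bar r_{s,i})/4$ for all $i$. Since $r_s$ is close, (8) gives $\|\bar v_s\|_1\le2S$, and so $\bar r_{s,i}\le\log(2S)\le\Lambda/2$. Every close $r$ therefore satisfies $r_i\le\Lambda$ and $|r_i|\le\Lambda w(\bar r_{s,i})$. Lemma 3 now yields, for close $r$,
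$$\|d_s\|^2\le\|\bar v_s\|_1\le2S,\qquad \sum_i\bar v_{s,i}|r_i|\le3S\Lambda,\qquad \|D_sr\|^2\le3S\Lambda^2.\tag{9}$$

**Step 2. The weights stay positive.** Suppose $\bar v_s/2\le v\le2\bar v_s$, and let $z^+=M_s(v)$. Then $\|z^+-z_s\|\le2\gamma_s\|v\|_1\le8\gamma_sS$. By (2), $|\langle g(z_s),z^+\rangle_B|\le\gamma_s|\langle g(z_s),v\rangle_B|$. Hence (3), (6) and (9) give
$$\beta_{s+1}\|g(z^+)-g(z_s)\|_\infty\lesssim\theta S\Lambda=\Lambda^{-2}.$$
Since $\beta_{s+1}/\beta_s-1\le\Lambda^{-6}$, we get $|\beta_{s+1}g_i(z^+)-r_{s,i}|\lesssim\Lambda^{-2}w(\bar r_{s,i})$. In particular, $\beta_{s+1}g(z^+)$ is close.

This applies to $v=\tilde v_s$, because $|\tilde v_{s,i}-\bar v_{s,i}|\le4J^2\omega d_{s,i}\le4\bar v_{s,i}/\Lambda$. It then applies to $v=v_s$, because
$$|v_{s,i}-\tilde v_{s,i}|\le c_*\big(d_{s,i}^2|\tilde r_{s,i}-r_{s,i}|+d_{s,i}\nu\big)\lesssim\bar v_{s,i}/\Lambda.$$
So both weight vectors are positive, both $\tilde r_s$ and $r_{s+1}$ are close, and
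$$\|g(z_{s+1})-g(z_s)\|_\infty\le L.\tag{10}$$

**Step 3. The extragradient step predicts the increment.** Put $\delta_s=D_s(r_{s+1}-r_s)$. We show that
$$\|\tilde\delta_s\|\le2\|\delta_s\|+\nu,\qquad \langle\hat\delta_s,\delta_s\rangle\ge\tfrac12\|\delta_s\|^2-2\nu^2.\tag{11}$$

Let $\rho=\|\tilde\delta_s\|+\nu$ and $u=D_s\hat\delta_s$. Success of the sketch and (9) give
$$\|u\|\lesssim\rho\sqrt S,\qquad |\langle u,\mathbf 1\rangle_B|\lesssim\rho\sqrt S,\qquad |\langle u,\tilde r_s\rangle_B|\lesssim\rho\sqrt S\Lambda.$$
By the definition of $M_s$,
$$(z_{s+1}-\tilde z_s)_B=\frac{c_*\gamma_s}{1+\gamma_s|v_s|_B}\big(u_B-\langle u,\mathbf 1\rangle_B\,\tilde z_{s,B}\big).$$
Thus $G=\beta_{s+1}(F(z_{s+1})-F(\tilde z_s))$ satisfies $\|G\|\lesssim\Lambda\theta\sqrt S\rho$. By (3) and (2),
$$r_{s+1}-\tilde r_s=-G+\sum_B\lambda_B\mathbf 1_B,\qquad |\lambda_B|\le\|G\|+c_*\gamma_s|\langle u,\tilde r_s\rangle_B|\lesssim\Lambda^2\theta\sqrt S\rho.$$
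Multiplying this identity by $D_s$, or taking its inner product with $u$, and using $\theta S=\Lambda^{-3}$, we obtain
$$\|\delta_s-\tilde\delta_s\|\lesssim\rho/\Lambda,\qquad |\langle\hat\delta_s,\delta_s-\tilde\delta_s\rangle|\lesssim\rho^2/\Lambda.$$
Also $\langle\hat\delta_s,\tilde\delta_s\rangle\ge\|\tilde\delta_s\|^2-\nu\|\tilde\delta_s\|\ge\frac34\|\tilde\delta_s\|^2-\nu^2$. For large $\Lambda$, these three bounds imply (11).

**Step 4. Monotonicity.** Write $v=v_s$ and $\gamma=\gamma_s$. On each block,
$$z_{s+1}-z_s=\gamma(v-|v|_Bz_{s+1})=\frac{\gamma(v-|v|_Bz_s)}{1+\gamma|v|_B}.$$
Since $\langle v,g(z)\rangle_B=\langle F(z),|v|_Bz-v\rangle_B$, the inequality $\langle F(z_{s+1})-F(z_s),z_{s+1}-z_s\rangle\ge0$ becomes
$$\langle v,g(z_{s+1})\rangle\le\sum_B\frac{\langle v,g(z_s)\rangle_B}{1+\gamma|v|_B}.$$
Multiplying by $\beta_{s+1}=(1+n\gamma)\beta_s$ gives
$$\langle v,r_{s+1}-r_s\rangle\le\sum_B\frac{\gamma(n-|v|_B)}{1+\gamma|v|_B}\langle v,r_s\rangle_B.$$

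We have $v_i\le4\varphi'(r_{s,i})$, so Lemma 3 and Step 1 give $|v|_B-4n\le\langle v,r_s\rangle_B\le\Lambda|v|_B$. If $|v|_B\le n$, the term of block $B$ is at most $\gamma n^2\Lambda$. Otherwise it is at most $\gamma(|v|_B-n)(4n-|v|_B)_+\le3\gamma n^2$. Summing over $s$,
$$\sum_{s<t}\langle v_s,r_{s+1}-r_s\rangle\le2n\Lambda^2.\tag{12}$$

**Step 5. The gain from extrapolation.** The refresh times of coordinate $i$ cut $[0,t)$ into intervals $[\ell,\ell')$, which we call the *epochs* of $i$. For an epoch $E$ of $i$ and a dyadic interval $I$, put $\delta_{E,I}=\sum_{s\in E\cap I}\delta_{s,i}$. Summing over the epochs of all coordinates, define
$$V_j=\sum_E\sum_{|I|=2^j}\delta_{E,I}^2,\qquad V=\sum_{j=0}^JV_j.$$
In particular, $V_0=\sum_{s<t}\|\delta_s\|^2$.

From now on, sums over $I$ run over the left halves $I=[a,b)$ with $b<t$. These are the intervals treated so far in line 4. For such an $I$, let $E(i)$ be the epoch of $i$ containing $b-1$. Then $h_{I,i}=\delta_{E(i),I}$. Define also $h'_{I,i}=\delta_{E(i),I'}$.

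Let $Q$ count the refreshes at times $1,\dots,t-1$. Each of them requires $|h_{I,i}|\ge\omega/2$. Therefore
$$\sum_I\big(\|h_I\|^2+\|h'_I\|^2\big)\le V,\qquad Q\le4V/\omega^2.\tag{13}$$

The entry $h_{I,i}+\xi_{I,i}$ is used in line 1 exactly at the steps $s\in I'\cap E(i)$. Hence
$$\sum_{s<t}\langle v_s-\bar v_s,r_{s+1}-r_s\rangle=\sum_Ic_I\langle h_I+\xi_I,h'_I\rangle+c_*\sum_{s<t}\langle\hat\delta_s,\delta_s\rangle.$$
No epoch of $i$ other than $E(i)$ meets both $I$ and $I'$. Expanding squares gives $2\sum_{|I|=2^j}\langle h_I,h'_I\rangle=V_{j+1}-V_j$, and so
$$\sum_Ic_I\langle h_I,h'_I\rangle=\sum_{j=0}^{J-1}2(J-j)(V_{j+1}-V_j)=2V-2(J+1)V_0.$$
By (11), the extragradient term cancels the negative part. Since $2c_*T\nu^2\le n$,
$$\sum_{s<t}\langle v_s-\bar v_s,r_{s+1}-r_s\rangle\ge2V-n-\sum_Ic_I|\langle\xi_I,h'_I\rangle|.\tag{14}$$

**Step 6. The sketching errors.** The vector $h'_I$ depends on $\xi_I$. To handle this dependence, we approximate $h'_I$ by a member of a short list fixed before $\xi_I$ is drawn.

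Fix $I=[a,b)$ and let $b'=\min\{t,b+|I|\}\le2b$. Let $K$ be the set of coordinates refreshed at times in $[b,b')$, and let $k=|K|$. In this step, sums over $s$ run over $[b,b')$.

For $i\in B\setminus K$, we have $h'_{I,i}=d_{b-1,i}(r_{b',i}-r_{b,i})$. That is,
$$h'_{I,i}=d_{b-1,i}\Big[\lambda_B-\beta_{b'}\big(F_i(z_{b'})-F_i(z_b)\big)+\big(\beta_{b'}/\beta_b-1\big)r_{b,i}\Big],\tag{15}$$
where $\lambda_B=\beta_{b'}(\langle F(z_{b'}),z_{b'}\rangle_B-\langle F(z_b),z_b\rangle_B)$. By (10), $|\lambda_B|\le\beta_{b'}(TL+2L)\le6T^2$.

Unrolling the updates gives
$$z_{b',B}=\pi_Bz_{b,B}+\sum_s\pi_{s,B}v_{s,B},\qquad 0\le\pi_B\le1,\quad 0\le\pi_{s,B}\le\gamma_b.$$
Put $\pi'_B=\sum_s\pi_{s,B}\le b\gamma_b\le1$. Let $\check z$ agree with $z_{b'}$ on $K$, and let $\check z_i=\pi_Bz_{b,i}+\pi'_B\bar v_{b-1,i}$ for $i\in B\setminus K$. Outside $K$ we have $\bar v_s=\bar v_{b-1}$. So, by (9) and (11),
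$$\|\check z-z_{b'}\|\le\gamma_b\sum_s\|v_s-\bar v_s\|\le\gamma_b\sum_s\|d_s\|\big(4J^2\omega+c_*\|\hat\delta_s\|_\infty\big)\lesssim\gamma_b\sqrt S\Lambda^2\sum_s(\omega+\|\delta_s\|).$$

Round the following $k+6$ numbers toward zero to multiples of $\tau$: the entries of $\check z$ on $K$, and $\pi_B,\pi'_B,\lambda_B$ for both blocks. This moves $\check z$ by $O(S\tau)$. Let $z^\circ$ be the Euclidean projection of the rounded vector onto $\mathcal Z$. Let $h^\circ$ vanish on $K$ and be given elsewhere by (15), with $z^\circ$ in place of $z_{b'}$ and with the rounded $\lambda_B$.

By Cauchy–Schwarz, Assumption 2, (6) and $S^{3/2}T\tau\le\omega$,
$$\begin{aligned}\|h'_I-h^\circ\|_1&\le\sqrt k\|h'_I\|+\|d_{b-1}\|\,\beta_{b'}L\|z^\circ-z_{b'}\|+\tau\|d_{b-1}\|_1\\&\lesssim\sqrt k\|h'_I\|+\sum_s(\omega+\|\delta_s\|).\end{aligned}$$

Given the history before the sketch of $h_I$, the vector $h^\circ$ is determined by $b'$, $K$ and the rounded numbers. For $|K|=k$, it therefore belongs to a list that is fixed before the call, does not depend on $t$, and has length at most
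$$Tn^k(2/\tau)^{k+4}(13T^2/\tau)^2\le\tfrac12e^{(k+1)\Lambda}.$$
For each $h^\circ$ in this list, put into $\mathcal N_k$ a minimizer $u$ of $\|h^\circ-u\|_1+\sqrt{k+1}\|u\|$. This completes the definition of the test sets.

Apply (7), and then compare the minimizer $u$ with $h'_I$:
$$\begin{aligned}|\langle\xi_I,h'_I\rangle|&\le\nu\big(\|h'_I-h^\circ\|_1+\|h^\circ-u\|_1+\sqrt{k+1}\|u\|\big)\\&\le\nu\big(2\|h'_I-h^\circ\|_1+\sqrt{k+1}\|h'_I\|\big)\\&\lesssim\frac\nu\omega\Big(\|h'_I\|^2+k\omega^2+\sum_s(\omega^2+\|\delta_s\|^2)\Big).\end{aligned}$$
Each step and each refresh time belongs to at most $J$ intervals $I'$. Using (13), $c_I\le4\Lambda$ and $\nu/\omega=\Lambda^{-3}$, we conclude that
$$\sum_Ic_I|\langle\xi_I,h'_I\rangle|\le O(\Lambda^{-1})(V+T\omega^2)\le\tfrac14V+n.\tag{16}$$

**Step 7. Closing the induction.** Consider an epoch $[\ell,\ell')$ of $i$, with reference quantities $\bar r,\bar v,d$, and put $u=r_{\ell',i}-r_{\ell,i}$. By Steps 1 and 2, both endpoint values are within $w(\bar r)/4$ of $\bar r$. Moreover, $|r_{\ell,i}-\bar r|\le\eta$. Taylor's formula and Lemma 3 give
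$$\varphi(r_{\ell',i})-\varphi(r_{\ell,i})\le\bar vu+2d^2\eta|u|+d^2u^2\le\bar vu+\tfrac54d^2u^2+4d^2\eta^2.$$
Over all epochs, the terms $d^2u^2$ sum to $V_J\le V$, and the last terms sum to at most $8ST\eta^2\le n$. Together with (12), (14) and (16), this yields
$$\sum_i\big(\varphi(r_{t,i})-\varphi(r_{0,i})\big)\le\sum_{s<t}\langle\bar v_s,r_{s+1}-r_s\rangle+\tfrac54V+n\le2n\Lambda^2+3n-\tfrac12V.$$

By (10), $w(r_{t,i})\le1+2T(w(r_{0,i})+T)\le5T^2w(r_{0,i})$. Lemma 3 and $r_{0,i}\le3$ then give $\varphi(r_{t,i})-\varphi(r_{0,i})\ge\varphi'(r_{t,i})-e^3-\Lambda$. Consequently,
$$\sum_i\varphi'(r_{t,i})+\tfrac12V\le3n\Lambda^2.\tag{17}$$
This proves (8) at time $t$.

**Step 8. Probability, accuracy and cost.** Whenever all previous sketches are successful, (9) supplies the hypothesis of Lemma 2 for the next one. There are at most $2T$ sketches, so all succeed with probability at least $1-O(Te^{-\Lambda})\ge1-\alpha$.

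On this event, (8) gives $r_{T,i}\le\log S\le\Lambda/2$. By (2), $\operatorname{Gap}(z_T)\le\Lambda/\beta_T\le\Lambda^7L/T$.

By Lemma 2, (11), (13) and (17) with $t=T$, the sketches cost
$$O\big(\Lambda^2(T+V/\nu^2)\big)=O(\Lambda^{16}(n+T)).$$
Each refresh at a positive time causes $O(J)$ individual measurements. These and the initialization cost $O(n+JQ)=O(\Lambda^9(n+T))$. ∎

## E Proof of Corollaries 1 and 2

For Corollary 1, take the smallest $T=2^J\ge2$ with $\Lambda^7L/T\le\varepsilon$. Then $T=O(\Lambda^7L/\varepsilon)$ and $\Lambda=O(\log(nL/(\alpha\varepsilon)))$.

For Corollary 2, write a point of the $\ell_1$ ball of radius $R_1$ about $x^c$ as $x^c+R_1(x^+-x^-)$, with $(x^+,x^-)$ in a simplex. Do the same for $y$. The lifted problem has dimension $2n$ and smoothness constant $2LR_1^2$. Corollary 1 therefore gives $\operatorname{Gap}\le\varepsilon$ on the product of the two balls with $\tilde O(n+LR_1^2/\varepsilon)$ values. For $R_1=n^{1/q}R$, this product contains the $\ell_p$ ball, which proves the first statement.

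For the second statement, suppose $\|z^c-z^*\|_1\le R_1$ and use accuracy $\mu n^{-2/q}R_1^2/4$. Since $F(z^*)=0$, the output satisfies
$$\mu n^{-2/q}\|z-z^*\|_1^2\le\mu\|z-z^*\|_p^2\le\langle F(z),z-z^*\rangle\le\mu n^{-2/q}R_1^2/4.$$
Thus $\tilde O(n+n^{2/q}\kappa)$ values halve the radius. Restart $\lceil\log_2(n^{1/q}R/\varepsilon)\rceil$ times, dividing $\alpha$ among the runs. Finally, taking $z-z'=\mathbf 1$ in the assumptions gives $\mu n^{2/p}\le Ln$, that is, $n\le n^{2/q}\kappa$. ∎

## F Proof of Theorem 2

The notation of this section is independent of Algorithm 1. Let $A\in\mathbb C^{k\times(k+1)}$ have independent standard complex Gaussian entries, and let $v$ be a unit vector spanning its kernel. Write $\Gamma_j$ for a Gamma variable of shape $j$ and scale $1$.

Gram–Schmidt shows that $\det AA^*$ is distributed as a product $\prod_{j=2}^{k+1}\Gamma_j$, and that each diagonal entry of $(AA^*)^{-1}$ is distributed as $1/\Gamma_2$. Put $Y=\frac1k\operatorname{tr}(AA^*)^{-1}$. Using $\mathbb E\Gamma_j^{-1}=1/(j-1)$ and Jensen's inequality,
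$$\mathbb E\log\det AA^*\ge\log k!\ge k\log(k/e),\qquad \mathbb EY=1,\qquad \mathbb EY^{3/2}\le\mathbb E\Gamma_2^{-3/2}=\sqrt\pi<2.\tag{18}$$

**Lemma 5.** *Let a unit vector $u$ be computed from at most $e^{-4}k^2-k$ adaptive complex-linear measurements of $A$. Then $\mathbb P\big(\|Au\|\ge\frac1{16\sqrt k}\big)\ge2^{-12}$.*

**Proof.** Also reveal the $k$ entries of $Au$, and orthonormalize the measurements in order. Each new answer is then a standard complex Gaussian independent of the past. Given the random seed and the answers, $A=\bar A+G$, where $\bar A$ is known and $G$ is standard Gaussian on a complex subspace $W\subseteq\{E:Eu=0\}$. Moreover, $\mathbb E\|\bar A\|_F^2\le e^{-4}k^2$.

For $\lambda>0$, let $\psi(X)=\log\det P_X$, where $P_X=XX^*+\lambda I$. Put $Q_X=I-X^*P_X^{-1}X$, so that $0\preceq Q_X\preceq I$. Differentiation gives
$$\partial_\zeta\partial_{\bar\zeta}\,\psi(X+\zeta E)\big|_{\zeta=0}=\operatorname{tr}(P_X^{-1}EQ_XE^*)\ge0.\tag{19}$$
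Thus $\zeta\mapsto\psi(\bar A+\zeta G)$ is subharmonic, and its circular means are convex in the logarithm of the radius. The conditional law of $G$ is invariant under multiplication by a phase. Hence $\Psi(s)=\mathbb E\psi(\bar A+e^{s/2}G)$ is convex.

By (18), $\Psi(0)\ge k\log(k/e)$. For small $\lambda$, the AM–GM and Jensen inequalities give
$$\Psi(-4)\le k\log\big(\mathbb E\|\bar A+e^{-2}G\|_F^2/k+\lambda\big)\le k\log(3e^{-4}k).$$
By convexity, $\Psi'(0)\ge k/4$.

By Gaussian integration by parts, $\Psi'(0)$ is the expected trace over $W$ of the Hermitian form (19) at $X=A$. Enlarging $W$ to $\{E:Eu=0\}$ gives
$$k/4\le\mathbb E\big[\operatorname{tr}P_A^{-1}\,(\operatorname{tr}Q_A-u^*Q_Au)\big].$$
As $\lambda\to0$, we have $Q_A\to vv^*$, and the integrand is dominated by $k^2Y$. With $A^+$ the pseudoinverse, $1-|v^*u|^2=\|A^+Au\|^2\le kY\|Au\|^2$. Therefore
$$\tfrac14\le\mathbb E\big[Y\min\{1,kY\|Au\|^2\}\big].$$
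Let $p_0$ be the probability of the event in the lemma. Outside that event, the minimum is at most $\sqrt Y/16$. Hölder's inequality and (18) give $\frac14\le\frac18+2p_0^{1/3}$, so $p_0\ge2^{-12}$. ∎

**The term $\min\{L/\varepsilon,n^2\}$.** Put $a=2^{-8}$ and
$$k=\Big\lfloor\min\Big\{\frac n8,\sqrt{\frac{a^3L}{30\varepsilon}}\Big\}\Big\rfloor.$$
We may assume that $k$ exceeds a large constant, since otherwise the term $n/\log n$, proved below, suffices.

From the first four groups of $k$ coordinates of $x$, form
$$\iota(x)=(x^{(1)}-x^{(2)})+\mathrm i\,(x^{(3)}-x^{(4)})\in\mathbb C^k.$$
This map has norm $\sqrt2$, and the image of the simplex contains the Euclidean ball of radius $1/\sqrt{2k}$. Define
$$X(x)=\Big(\iota(x),\frac a{2k}\Big)\in\mathbb C^{k+1},\qquad f(x,y)=\frac L{20\sqrt k}\operatorname{Re}\big(\iota(y)^*AX(x)\big).$$
One linear measurement of $A$ determines a value of $f$.

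With probability at least $1-4a^2$, all of the following hold:

- $\|A\|\le10\sqrt k$, by the standard Gaussian norm bound;
- $a/\sqrt k\le|v_{k+1}|\le1/(a\sqrt k)$, because $|v_{k+1}|^2\sim\mathrm{Beta}(1,k)$;
- the last row of $A^+$ has norm at most $1/a$, because its expected squared norm is $k/(k+1)$.

On this event, $f$ satisfies Assumptions 1 and 2. The kernel vector $av/(2kv_{k+1})$ has norm at most $1/(2\sqrt k)$, so it equals $X(x^*)$ for a feasible $x^*$. Hence $\min_{x'}f(x',y)\le0$ and
$$\varepsilon_{sad}(x,y)\ge\frac{L\|AX(x)\|}{30k}.$$
An $\varepsilon$-solution thus yields $X=X(x)$ with $\|AX\|\le a^3/k$. For any such $X$, the last coordinate of $X=vv^*X+A^+AX$ gives
$$\frac a{2k}\le\frac{\|X\|}{a\sqrt k}+\frac{a^2}k.$$
It follows that $\|X\|\ge a^2/(4\sqrt k)$, and so $\|AX\|/\|X\|\le4a/\sqrt k<1/(16\sqrt k)$.

Run the algorithm nine times, measure $AX$ for each output, and keep the output with the smallest $\|AX\|$. Then $u=X/\|X\|$ satisfies $\|Au\|<1/(16\sqrt k)$, except with probability at most $4a^2+3^{-9}<2^{-12}$. Lemma 5 forces $9N+9k>e^{-4}k^2-k$. Hence $N\gtrsim k^2\gtrsim\min\{L/\varepsilon,n^2\}$.

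**The term $n/\log n$.** We follow [1]. Let $\zeta\sim N(0,I_{n_x})$ and $b=10\sqrt{\log n}$. Under the law $\mathbb P_i$, take the linear objective
$$f(x,y)=-\frac{5\varepsilon}b\langle\zeta+be_i,x\rangle,$$
where $e_i$ is the $i$-th coordinate vector. Under $\mathbb P_0$, omit the term $be_i$.

With probability at least $0.9$, we have $\|\zeta\|_\infty\le b/4$, and then $\varepsilon_{sad}(x,y)\ge\frac52\varepsilon(1-x_i)$. The output therefore satisfies $\mathbb P_i(x_i>1/2)\ge0.6$. On the other hand, $\sum_i\mathbb P_0(x_i>1/2)\le1$.

Orthonormalize the query vectors in order, obtaining at most $N$ vectors $u_j$. The chain rule for the transcripts gives
$$\sum_i\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)=\frac{b^2}2\,\mathbb E_0\sum_{i,j}u_{j,i}^2\le\frac{b^2N}2.$$
Averaging Pinsker's inequality over $i$ yields $0.6-1/n_x\le\sqrt{b^2N/(4n_x)}$. Thus $N\gtrsim n/\log n$, and the two bounds together prove the theorem. ∎
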